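# Optimal Elimination for Sparse Hessians Can Be Exponentially Unstable; at Bounded Degree One More Gradient Evaluation Gives Polynomial Stability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $n\times n$ Hessian with a known sparsity pattern can be recovered from gradient differences by solving a linear system. Let $k$ be the least number of differences for which this is possible. We ask how much such an Elimination Method must magnify errors in the data.

We construct patterns with $k=3$ and a bounded number of unknowns per row for which every choice of three directions magnifies errors by $2^{\Omega(n)}$. In contrast, every pattern with at most $\Delta$ unknowns per row admits $k+1$ directions with magnification $n^{O(k^2\log 2\Delta)}$, which is polynomial when $\Delta$ is bounded.

An appendix shows that, for every pattern and every $1\le s\le k$, some $k+s$ directions lose only $O((k/s)^2\log^2 n)$ digits. In both cases the directions are found in randomized polynomial time. A power of $k/s$ is unavoidable, since some patterns lose $\Omega(k/s)-O(\log k)$ digits with any $k+s$ directions.

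## 1. Introduction

Let $H$ be the Hessian of a smooth function of $n$ variables at a given point, and suppose that certain entries of $H$ are known to vanish. Differencing the gradient along the columns of an $n\times p$ matrix $D$ gives an approximation to $HD$, at a cost of $p$ further gradient evaluations. The remaining entries of $H$, the *unknowns*, are to be found from these data.

For example, a tridiagonal Hessian is determined by two directions, the indicator vectors of the odd and of the even indices. The off-diagonal entries come from a recurrence, along which errors grow linearly with $n$.

McCormick (1981) discusses three classes of methods: Direct, Substitution and Elimination Methods. They obtain the unknowns from a diagonal, a triangular and an arbitrary nonsingular system, respectively. He proves that optimizing over non-overlapping Direct Methods is NP-Complete, and shows that the best Elimination Method is governed by a rank computation. Elimination uses the fewest evaluations possible. He warns, however, that the saving may be paid for in numerical stability, and leaves this tradeoff unquantified.

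Stability has since been studied for methods that may use many more evaluations than necessary.

- Powell and Toint (1979) and Coleman and Cai (1986) treat substitution.
- Newsam and Ramsdell (1983) treat elimination one row at a time for Jacobians.
- Amsel et al. (2024) obtain accurate approximations from $O(\Delta)$ Gaussian directions, where $\Delta$ is the largest number of unknowns in a row.
- Musco and Ramesh (2026) need $O(d\log n)$ directions, where $d$ is the degeneracy of the pattern.

The last two papers give much smaller errors than we do, in a model where the errors come from entries outside the pattern. The true minimum $k$ lies between $d/2$ and $d$. We know of no earlier result on whether $k$, $k+1$ or $(1+\varepsilon)k$ evaluations can be used stably on an arbitrary pattern.

This paper treats that range. Section 2 defines the error magnification. Section 3 shows that with exactly $k$ directions it can be exponential, however the directions are chosen. Section 4 shows that at bounded degree one more direction always makes it polynomial. Section 5 lists open questions. Appendix 1 removes the restriction on degree: $k+\lceil\varepsilon k\rceil$ directions lose $O(\varepsilon^{-2}\log^2 n)$ digits on every pattern, for $0<\varepsilon\le1$.

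## 2. Measuring the Stability of Elimination Methods

A pattern is a graph $G$ on $\{1,\dots,n\}$, with loops allowed, whose edges are the unknowns. We assume that $n\ge2$ and that there is at least one unknown. Let $\mathcal H(G)$ be the space of real symmetric matrices that vanish off $G$.

For a vector or matrix, $\|\cdot\|$ is the largest modulus of an entry, and $\|\cdot\|_2$ is the Euclidean (Frobenius) norm. We write $D[A]$ for the rows of $D$ indexed by $A$. All implied constants are absolute.

Call $D$ **valid** if $H\mapsto HD$ is injective on $\mathcal H(G)$, and let $k(G)$ be the least number of columns of a valid matrix. When the diagonal is full, $k(G)-1$ is the least dimension in which $G$ is independent in the sense of generic rigidity (see Gross and Sullivant (2018)). We shall not need a combinatorial description of $k(G)$.

The **magnification** of a valid $D$ is
$$\kappa(D)=\|D\|\cdot\max\{\|H\| : H\in\mathcal H(G),\ \|HD\|\le1\}.$$
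For other $D$ we put $\kappa(D)=\infty$.

Suppose each entry of $HD$ is known to within $\eta\|D\|$. Then least squares recovers every unknown to within $\sqrt{np}\,\kappa(D)\eta$. No procedure can guarantee an error below $\kappa(D)\eta$, because some pair $\pm H$ of that size is consistent with zero data. Thus $\log\kappa(D)$ measures the number of digits lost.

If $D$ is valid and has $k$ columns, then $D[U]$ is valid for the induced pattern $G[U]$. In particular, $G[U]$ has at most $k|U|$ unknowns.

**Proposition 1.** Some valid matrix with $k(G)$ columns has all its entries in $\{0,1,\dots,\Delta\}$. Such a matrix can be found, with high probability, in randomized polynomial time.

**Proof.** Regard the entries of $D$ as variables. Some maximal minor of the coefficient matrix of $H\mapsto HD$ is a non-zero polynomial. Each variable occurs in at most $\Delta$ entries of that matrix, so the minor has degree at most $\Delta$ in it. We can therefore assign values from $\{0,\dots,\Delta\}$ one variable at a time, keeping the minor non-zero.

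To test whether a partial assignment has a valid completion, substitute large random integers for the other variables and compute a rank. The same test finds $k(G)$. $\square$

By Cramer's rule, this matrix has $\log\kappa=O(k(G)\,n\log2\Delta)$. We show next that, at bounded degree, the linear growth in $n$ cannot be avoided.

## 3. Patterns with No Stable Optimal Method

We make the linear system carry out a ruler construction in a projective plane. Such constructions go back to von Staudt, and Goodman, Pollack and Sturmfels (1990) used them to force points very close together. Our difficulty is that the rows of $D$ may be chosen freely, so all incidences must be created by the pattern.

Fix positive integers $m$ and $L$, and put $k=3m$. A **block** is a set of $m$ vertices. We begin with $2L+3$ disjoint **hub blocks**, numbered $0,\dots,2L+2$.

For now let $D$ have $k$ columns and satisfy the Haar condition: any $k$ of its rows are independent. Let $p_i\subset\mathbb R^k$ be the span of the rows belonging to hub block $i$. Then $\mathbb R^k$ is the direct sum of any three of the $p_i$. For a symmetric matrix $H$, call $(HD)[A]$ the **load** on $A$.

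An **expression** is formed from the symbols $p_i$ by the operations $+$ and $\cap$. It is **admissible** if all its sums are direct for every such $D$. Each occurrence of $\cap$ is assigned a hub block, its *anchor*. The **gadget** of an expression at a non-hub block $A$ is the following graph, which does not depend on $D$.

1. For $p_i$, join $A$ completely to hub block $i$.
2. For $V_1+V_2$, take the gadgets of $V_1$ and $V_2$ at $A$, with disjoint sets of new vertices.
3. For $V_1\cap V_2$, create blocks $A_1,A_2$ and attach the gadgets of $V_1,V_2$ to them. Create a set $Z$ of $k$ vertices, and join it completely to $A$, $A_1$, $A_2$ and the anchor.

**Proposition 2.** Let an admissible expression have value $V$. Consider the symmetric matrices supported on its gadget whose load vanishes at every new vertex. Taking the load on $A$ maps them bijectively onto the $m\times k$ matrices with all rows in $V$.

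**Proof.** We use induction. Case 1 is immediate. In case 2 the sum is direct, so the two gadgets share no edge, and the claim follows.

In case 3, stack the $4m$ rows of $D$ belonging to $A$, $A_1$, $A_2$ and the anchor. Their left null space has a basis $[W\ W_1\ W_2\ W_3]$, where the four $m\times m$ parts are invertible by the Haar condition. The load on $Z$ vanishes exactly when the weights of the edges at $Z$ form a matrix $C[W\ W_1\ W_2\ W_3]$, with $C$ of size $k\times m$.

These edges put loads $W^TF$, $W_1^TF$ and $W_2^TF$ on $A$, $A_1$ and $A_2$, where $F=C^TD[Z]$. Since $D[Z]$ is invertible, $C\mapsto F$ is a bijection onto all $m\times k$ matrices. By induction, the load on $A_j$ can be cancelled if and only if the rows of $F$ lie in $V_j$, and then in only one way. $\square$

For a linear map $f$ between two of the spaces $p_i$, write $\operatorname{gr}f=\{\alpha+f\alpha\}$. For four distinct hub spaces $a,b,c,e$, define
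$$y(a,b;c,e)=(a+b)\cap(c+e),$$
$$z=\bigl[y+\bigl((a+c)\cap(b+e)\bigr)\bigr]\cap(a+e),\qquad y'(a,b;c,e)=(z+c)\cap(a+b).$$

Let $y_i=y(p_i,p_{i+2};p_{i+1},p_{i+3})$. Let $y_i'$ be the corresponding $y'$ when $i$ is even, and $y_i$ when $i$ is odd. Start from $x_0=x_0'=y(p_0,p_1;p_2,p_3)$, and for $0\le i<2L$ put
$$x_{i+1}=(x_i+y_i)\cap(p_{i+1}+p_{i+2}),\qquad x'_{i+1}=(x'_i+y'_i)\cap(p_{i+1}+p_{i+2}).$$
The intersections introduced at step $i$ are anchored at hub block $i$, and those in $x_0,x_0'$ at hub block $0$.

**Proposition 3.** These expressions are admissible. There is an isomorphism $f:p_{2L}\to p_{2L+1}$ such that $x_{2L}=\operatorname{gr}f$ and $x'_{2L}=\operatorname{gr}(2^Lf)$.

**Proof.** The space $y(a,b;c,e)$ has dimension $m$. Its vectors can be written $\alpha+\beta=\gamma+\epsilon$, with the four terms in $a,b,c,e$, and each term determines the others. So $y=\operatorname{gr}g$ for an isomorphism $g:a\to b$.

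With the same parametrization, $(a+c)\cap(b+e)=\{\alpha-\gamma\}$, which meets $y$ only in $0$. In $\mathbb R^k=a\oplus c\oplus e$, cancelling the $c$-component gives $z=\{\alpha+\epsilon\}$. This meets $c$ only in $0$. Since $\alpha+\epsilon=2\alpha+\beta-\gamma$, we obtain
$$y'=\{2\alpha+\beta\}=\operatorname{gr}(g/2).$$

Now suppose that $x_i=\operatorname{gr}f_i$ and $y_i=\operatorname{gr}g_i$, with isomorphisms $f_i:p_i\to p_{i+1}$ and $g_i:p_i\to p_{i+2}$. Their sum is direct, and
$$x_{i+1}=\{f_i\alpha-g_i\alpha\}=\operatorname{gr}(-g_if_i^{-1}).$$
The same calculation applies to the primed sequence. If $i$ is even and $f_i'=\lambda f_i$, it gives $f'_{i+1}=f_{i+1}/(2\lambda)$ and $f'_{i+2}=2\lambda f_{i+2}$. $\square$

The pattern $G(m,L)$ has three parts:

- the gadget of $x_{2L}+p_{2L}$ at a new block $A$;
- the gadget of $x'_{2L}+p_{2L+1}$ at a new block $A'$;
- a **band** on the hub vertices. Number these $1,\dots,n_0$, and include the edge $uv$ whenever $|u-v|<k$, loops included.

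Both sums are direct by Proposition 3. Each step of the recursion adds boundedly many symbols, and each hub block occurs boundedly often as a symbol or an anchor. Hence $n\le C_0mL$ and $\Delta\le C_0m$ for an absolute constant $C_0$.

Let $G^+(m,L)$ be the same pattern with every diagonal entry unknown.

**Proposition 4.** Let $D_0$ consist of the hub rows of $D$. The map $H\mapsto HD_0$ is a bijection from the matrices supported on the band to the $n_0\times k$ matrices $F$ for which $D_0^TF$ is symmetric. Moreover, $k(G(m,L))=3m$ and $3m\le k(G^+(m,L))\le3m+2$.

**Proof.** The last row of the band has at most $k$ unknowns, which the Haar condition determines. Continuing upwards shows that the map is injective. Both spaces have dimension $n_0k-k(k-1)/2$, so it is bijective.

If $H\in\mathcal H(G(m,L))$ and $HD=0$, then $H$ vanishes on both gadgets by Proposition 2, and hence on the band. Thus $D$ is valid. Fewer than $k$ directions cannot suffice, since the band contains a full $k\times k$ submatrix.

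Finally, the non-hub vertices split into two independent sets: those in the sets $Z$, and the rest. The two indicator vectors read off all the diagonal entries added in $G^+(m,L)$. $\square$

We can now prove the lower bound.

**Theorem 1.** Let $s\ge0$ be an integer with $2sn<m^2$. For either $G(m,L)$ or $G^+(m,L)$, every matrix $\bar D$ with at most $3m+s$ columns satisfies
$$\kappa(\bar D)\ge 2^{L/2}/m^2.$$

**Proof.** It is enough to treat $G=G(m,L)$. After padding with zeros, $\bar D$ has exactly $k+s$ columns. We shall find $H\in\mathcal H(G)$ with
$$\|H\|=1,\qquad \|H\bar D\|\le m^22^{-L/2}\|\bar D\|. \tag{1}$$
By compactness, the existence of such an $H$ is a closed condition on $\bar D$. So we may assume that the first $k$ columns form a Haar matrix $D$.

Let $P$ and $P'$ be the rows of $D$ at hub blocks $2L$ and $2L+1$. By Proposition 3 there is an invertible $m\times m$ matrix $J$ such that $x_{2L}$ and $x'_{2L}$ are the row spaces of $P+JP'$ and $P+2^LJP'$. At least one of the following cases holds.

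*Case 1: at least $m/2$ singular values of $J$ are at most $2^{-L/2}$.* Give the edges between $A$ and hub block $2L$ a matrix of weights $E$. Use the gadget of $x_{2L}$ to put the load $-E(P+JP')$ on $A$. Add temporary edges between $A$ and hub block $2L+1$, with weights $E'=EJ$.

*Case 2: at least $m/2$ singular values of $J$ are at least $2^{-L/2}$.* Give the edges between $A'$ and hub block $2L+1$ the weights $E$, and put $E'=2^{-L}EJ^{-1}$. Use the gadget of $x'_{2L}$ to put the load $-E'(P+2^LJP')$ on $A'$. Add temporary edges between $A'$ and hub block $2L$, with weights $E'$.

In either case there is a space of matrices $E$, of dimension at least $m^2/2$, on which $\|E'\|_2\le2^{-L/2}\|E\|_2$.

Let $H_1$ be the symmetric matrix just built. Its load vanishes outside the hubs. Its load $F$ on the hubs therefore satisfies $D_0^TF=D^TH_1D$, which is symmetric. By Proposition 4, a unique matrix on the band cancels $F$. Add that matrix, and delete the temporary edges.

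The result $H\in\mathcal H(G)$ depends linearly on $E$, and $\|H\|\ge\|E\|$. Its load comes only from the deleted edges, so
$$\|HD\|\le m\|E'\|\,\|D\|\le m^22^{-L/2}\|H\|\,\|D\|.$$
Requiring $H$ to annihilate the other $s$ columns imposes $sn<m^2/2$ linear conditions on $E$. Some non-zero $E$ satisfies them, and scaling gives (1). $\square$

**Corollary 1.**

(a) There are arbitrarily large patterns with $k(G)=3$ and $\Delta\le C_0$ for which every optimal Elimination Method has $\kappa\ge2^{n/(2C_0)}$.

(b) For $s\ge1$ and $m\ge7C_0s$, there is a pattern with full diagonal, $3m\le k(G)\le3m+2$ and $n=O(m^2/s)$, for which every method with at most $k(G)+s$ directions has
$$\log_2\kappa\ge \frac{m}{28C_0s}-2\log_2m.$$

**Proof.** For (a), use $G(1,L)$ with $s=0$. For (b), use $G^+(m,L)$ with $L=\lfloor m/(7C_0s)\rfloor$, and apply Theorem 1 with $3s$ in place of $s$. $\square$

The patterns in (a) have known zeros on the diagonal. With a full diagonal and unbounded degree, (b) gives $\kappa\ge2^{\Omega(\sqrt n)}$, even when one extra direction is allowed.

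## 4. Stabilizing a Method with One Further Direction

Throughout this section, $D$ is any valid $n\times k$ integer matrix with $\|D\|\le Q$, where $Q$ is a positive integer. We append a vector $w$ drawn uniformly from $[-1,1]^n$.

The argument combines a union bound with a small-ball estimate, as is usual for least singular values of random matrices (see Rudelson and Vershynin (2008)). Here both ingredients will come from the validity of $D$ alone.

Put $B=15Q\Delta$. Call a non-zero integer matrix $X\in\mathcal H(G)$ **nearly null** if $\|XD\|\le2Q\Delta$. Let $U(X)$ be its set of non-zero rows, and let $x_v$ be the largest modulus in row $v$.

**Proposition 5.** If $X$ is nearly null, $U=U(X)$ and $q=|U|$, then
$$\Pr\{\|Xw\|\le2\Delta\}\le(2B)^q\prod_{v\in U}x_v^{-1/(4k)}.$$

**Proof.** Work in $\mathbb R^U$, and let $\pi_0>0$ be the probability in question. The set $S=\{y\in[-1,1]^U:\|Xy\|\le2\Delta\}$ has volume $2^q\pi_0$.

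Choose a maximal family $y_1,\dots,y_N\in[-1,1]^U$ with $\|X(y_i-y_j)\|>4\Delta$ for $i\ne j$. The sets $y_i+S$ are disjoint and lie in $[-2,2]^U$, so $N\le2^q/\pi_0$. By maximality, every $Xy$ with $y\in[-1,1]^U$ is within $4\Delta$ of some $Xy_i$.

For $c\in[0,1]^U$, put $C=\operatorname{diag}(c)$. Obtain $X_c\in\mathcal H(G)$ by rounding the entries of $CX+XC$ towards zero. We count the distinct matrices $X_c$ in two ways.

For a column $d$ of $D$, the vector $X_cd$ is the sum of three terms:

- $CXd$, of size at most $2Q\Delta$;
- a rounding error, of size at most $Q\Delta$;
- $XCd$, which is within $4Q\Delta$ of some $QXy_i$.

So the integer vector $X_cd$ takes at most $N(14Q\Delta+1)^q\le NB^q$ values. Since $D$ is valid, there are at most $(NB^q)^k$ distinct matrices $X_c$.

For the other count, choose for each $v\in U$ a column $a(v)$ in which row $v$ attains the modulus $x_v$. Take a uniformly random subset of $U$. Let $T$ consist of its members $v$ for which $a(v)=v$ or $a(v)$ is outside the subset. Each vertex lies in $T$ with probability at least $1/4$, so some outcome has
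$$\prod_{v\in T}x_v\ge\prod_{v\in U}x_v^{1/4}.$$

Let $c$ vanish off $T$, and let $c_v$ range over $\{1/x_v,2/x_v,\dots,1\}$ for $v\in T$. The $(v,a(v))$ entry of $CX+XC$ is then the integer $\pm c_vx_v$, or twice this if $a(v)=v$. It determines $c_v$, so these choices give distinct matrices $X_c$. Therefore
$$\prod_{v\in U}x_v^{1/4}\le(NB^q)^k\le\bigl((2B)^q/\pi_0\bigr)^k.\qquad\square$$

**Theorem 2.** For $0<\delta<1$, with probability at least $1-\delta$,
$$\kappa([D\ w])\le Q\,\bigl\lceil(n/\delta)^{4k}\bigr\rceil\,(15Q\Delta)^{8k(k+3)(1+\log_2n)}.$$

**Proof.** Put $\Lambda=B^{8k(k+3)}$, $Y=\lceil(n/\delta)^{4k}\rceil$ and $r=\lfloor\log_2n\rfloor+1$. Call a nearly null $X$ a *witness* if $U(X)$ is connected in $G$ and
$$\prod_{v\in U(X)}x_v\ge Y\Lambda^{|U(X)|/2}.$$

There are at most $n\Delta^{2q}$ connected sets of $q$ vertices, because each is traced by a walk around a spanning tree. Given $U(X)$, the integer matrix $XD$ has at most $B^{kq}$ possible values, and it determines $X$. By Proposition 5, the probability that some witness satisfies $\|Xw\|\le2\Delta$ is at most
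$$\sum_{q\ge1}n\Delta^{2q}B^{kq}(2B)^q\,Y^{-1/(4k)}\Lambda^{-q/(8k)}\le\delta\sum_{q\ge1}(2\Delta^2/B^2)^q\le\delta.$$

Assume that no witness does so. Suppose that some $H\in\mathcal H(G)$ has $\|HD\|\le1$, $\|Hw\|\le1$ and $\|H\|\ge Y\Lambda^r$. Let row $a$ contain an entry of largest modulus. For $0\le i\le r$, let $U_i$ be the component of $a$ in the graph of entries of modulus at least $\Lambda^i$. These sets are non-empty and decreasing, and $n<2^r$. So $|U_{i+1}|\ge|U_i|/2$ for some $i<r$.

Round the entries of $H/\Lambda^i$ towards zero, and set all rows outside $U_i$ to zero. Since $U_i$ is a component of the rounded matrix, the result $X$ is symmetric, and $U(X)=U_i$. Each row in $U_i$ has changed in at most $\Delta$ places, by less than $1$ in each. Hence
$$\|XD\|\le1+Q\Delta\le2Q\Delta,\qquad \|Xw\|\le1+\Delta\le2\Delta.$$
Also $x_v\ge\Lambda$ for $v\in U_{i+1}$, and $x_a\ge Y\Lambda$. Thus $X$ is a witness, which is a contradiction. It follows that $\kappa([D\ w])\le QY\Lambda^r$. $\square$

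**Corollary 2.** Every pattern has an Elimination Method with $k(G)+1$ directions and
$$\kappa\le n^{O(k(G)^2\log2\Delta)}.$$
It can be found, with high probability, in randomized polynomial time. The bound is polynomial in $n$ for bounded $\Delta$, and is $n^{O(\log n)}$ for bounded $k(G)$.

**Proof.** Use Proposition 1 and Theorem 2, with $Q=\Delta$ and $\delta=1/n$. Changing the entries of $w$ by at most $\eta$ changes $Hw$ by at most $\Delta\eta\|H\|$. So polynomially many bits of $w$ suffice. The last two claims follow from $k(G)\le\Delta\le n$. $\square$

## 5. Conclusions and Further Questions

At bounded degree, the tradeoff between evaluations and stability changes abruptly. Insisting on the minimum number of evaluations can cost $\Theta(n)$ digits, whereas one more evaluation always brings the cost down to $O(\log n)$. For unrestricted patterns, Corollary 1(b) and Corollary 3 below show that the loss with $s$ extra evaluations is governed by a power of $k/s$, up to logarithmic factors.

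Several questions remain. Is that power $1$ or $2$? Can well-chosen directions replace the bound $n^{O(\log n)}$ for bounded $k$ by a polynomial? Does Corollary 1(a) hold for patterns with a full diagonal?

Our exponents are far too large to serve as practical error estimates. It would be useful to know how small the magnification is on the patterns that arise in applications.

## Appendix 1. Several Further Directions

Let $D$ and $Q$ be as in Section 4, with $k\le n$. Fix $0<\delta<1$, and put $K=nQ/\delta$ and $\ell=\log K$. For a positive semidefinite matrix $R$, write $\phi(R)=\log\det(I+R)$.

We use two older ideas. The first is that an integer Gram determinant is at least $1$, which limits the number of small singular values, as in Lück (1994). The second concerns a matrix of maximal rank in a linear space of matrices: every member of the space maps its kernel into its range (see Flanders (1962)). The next proposition serves as a quantitative form of this fact.

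**Proposition 6.** Let $B(z)=B_0+zB_1$ be a real $q\times N$ matrix, and put
$$f(z)=\bigl\|(I+BB^T)^{-1/2}B_1(I+B^TB)^{-1/2}\bigr\|_2.$$
Then $\int_{\mathbb R}f(z)\,dz\le\pi q$.

**Proof.** Let $\gamma(z)$ be the exterior product of the rows of $[I\ B(z)]$. It never vanishes, and its coordinates are polynomials of degree at most $q$. Let $\Pi$ be the orthogonal projection onto the row space. Orthonormalizing the rows at a given $z$ shows that the curve $\gamma/\|\gamma\|_2$ has speed
$$\bigl\|(I+BB^T)^{-1/2}[0\ B_1](I-\Pi)\bigr\|_2.$$
The lower right block of $I-\Pi$ is $(I+B^TB)^{-1}$, so this speed equals $f(z)$.

By Crofton's formula, the length of a curve on the unit sphere is $\pi$ times the expected number of times it meets a uniformly random hyperplane through the origin (see Edelman and Kostlan (1995)). Here that number is almost surely at most $q$. $\square$

**Proposition 7.** Let $1\le t\le k/2$, and let $U$ be a set of $q\ge1$ vertices. Let $w^1,\dots,w^{2t}\in\mathbb R^U$ have independent entries, each uniform on a subinterval of $[-1,1]$ of length at least $K^{-11}$.

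With probability at least $1-K^{-2}$, at least half of the vertices $v\in U$ have the following property. Every $H\in\mathcal H(G[U])$ with
$$\|HD[U]\|_2^2+\sum_{j\le2t}\|Hw^j\|_2^2\le1 \tag{2}$$
has all entries in row $v$ bounded in modulus by $\exp(O(k^2\ell/t^2))$.

**Proof.** Use the $N\le kq$ unknowns as coordinates on $\mathcal H(G[U])$; we may assume $N\ge1$. Let $M_i$ be the matrix of the quadratic form in (2), with the sum restricted to $j\le i$. The matrix $M_0$ is integral and positive definite, so $\det M_0\ge1$. Every $M_i$ has eigenvalues at most $K^{O(1)}$.

With the $w^j$ held fixed, let $\mathbf H_i$ be a centered Gaussian element of $\mathcal H(G[U])$ with covariance $M_i^{-1}$. Let $R_{i,v}$ be the covariance of its row $v$, and put $R_i=\sum_vR_{i,v}$. The matrices $R_i$ decrease with $i$ in the semidefinite order.

*Step 1: $\phi(R_t)=O(kq\ell/t)$.* Fix $i<t$, and write the coordinates of $\mathbf H_i$ as $M_i^{-1/2}\xi$, with $\xi$ standard Gaussian. Column $a$ of $\mathbf H_i$ is $B_a\xi$ for some $q\times N$ matrix $B_a$ that does not depend on $w^{i+1}$. Put $B=\sum_aw^{i+1}_aB_a$. Then $M_{i+1}=M_i^{1/2}(I+B^TB)M_i^{1/2}$, so
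$$\frac{\det M_{i+1}}{\det M_i}=\det(I+BB^T),\qquad R_{i+1}=\sum_aB_a(I+B^TB)^{-1}B_a^T.$$

Apply Proposition 6 with $z=w^{i+1}_a$ and the other entries fixed. By Markov's inequality, the corresponding value of $f$ is at most $K^{O(1)}$, except with probability $K^{-5}$. There are at most $n^2$ pairs $(i,a)$. Assume that none is exceptional.

Summing $f^2$ over $a$ gives $\operatorname{tr}[(I+BB^T)^{-1}R_{i+1}]\le K^{O(1)}$. Hence $R_{i+1}\preceq K^{O(1)}(I+BB^T)$, and
$$\phi(R_t)\le\phi(R_{i+1})\le\log\det M_{i+1}-\log\det M_i+O(q\ell).$$
Now sum over $i<t$, using $\det M_0\ge1$ and $\log\det M_t=O(kq\ell)$.

*Step 2: $\sum_v\phi(R_{t,v})\le2k\phi(R_t)+O(kq\ell)$.* Let $Y$ be a random matrix with independent rows, row $v$ being distributed as row $v$ of $\mathbf H_t$. Let $\Gamma$ be the covariance of $Y+Y^T\in\mathcal H(G[U])$.

Then $\Gamma=\sum_v\Gamma_v$, where $\Gamma_v$ is supported on the set $E_v$ of edges at $v$. There it equals $R_{t,v}$, except that a loop coordinate is doubled. Expanding in principal minors gives $\phi(\Gamma_v)\ge\phi(R_{t,v})$.

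Put $\Omega=(I+\Gamma)^{-1}$, and write $\Omega_S$ for a principal submatrix. Since $\Omega\preceq(I+\Gamma_v)^{-1}$, we have $\det\Omega_{E_v}\le e^{-\phi(\Gamma_v)}$. Also, the diagonal entries of $\Omega$ are at most $1$. The sets $E_v$, together with a singleton for each loop, cover every coordinate exactly twice.

For such a cover, Shearer's inequality for determinants gives $(\det\Omega)^2\le\prod_S\det\Omega_S$ (see Madiman and Tetali (2010)). To verify it, write each determinant as a product of conditional variances in one fixed order, and note that further conditioning lowers a variance. Thus
$$\sum_v\phi(R_{t,v})\le2\phi(\Gamma). \tag{3}$$

Next let $d$ be a column of $D[U]$. We have $\mathbb E\|Yd\|_2^2=\mathbb E\|\mathbf H_td\|_2^2\le N$. The covariance of $Y^Td$ is $\sum_vd_v^2R_{t,v}\preceq Q^2R_t$. So the covariance of $(Y+Y^T)d$ is at most $2NI+2Q^2R_t$.

Let $A$ be the coefficient matrix of $H\mapsto HD[U]$, so that $M_0=A^TA$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Taking one block for each column $d$ gives
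$$\phi(A\Gamma A^T)\le k\phi(R_t)+O(kq\ell).$$
On the other hand,
$$\det(I+A\Gamma A^T)=\det M_0\,\det(M_0^{-1}+\Gamma)\ge K^{-O(N)}\det(I+\Gamma).$$
These two inequalities and (3) complete Step 2.

*Step 3: the last $t$ directions.* By Steps 1 and 2, at least half of the vertices have $\phi(R_{t,v})=O(k^2\ell/t)$. For such a vertex, fewer than $t$ eigenvalues of $R_{t,v}$ exceed $T^2$, where $T=\exp(O(k^2\ell/t^2))$. Let $V_v$ be the span of the corresponding eigenvectors. It depends only on $w^1,\dots,w^t$.

If $H$ satisfies (2), its row $h_v$ satisfies $|h_v\cdot y|^2\le y^TR_{t,v}y$ for all $y$, by the Cauchy–Schwarz inequality. Hence $h_v=h'+h''$, with $h'\in V_v$ and $\|h''\|_2\le T$. It follows that $|h'\cdot w^j|\le1+T\sqrt n$ for $t<j\le2t$.

Project $\dim V_v$ of these last directions onto $V_v$. The distance of one projection from the span of the others is at least $|w^j\cdot\nu|$, for a unit vector $\nu$ independent of $w^j$. The variable $w^j\cdot\nu$ has density at most $\sqrt nK^{11}$. So this distance is at least $K^{-O(1)}$, except with probability $K^{-5}$.

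If none of the at most $n^2$ pairs $(v,j)$ is exceptional, each matrix of projections has least singular value at least $K^{-O(1)}$. Then $\|h_v\|_2\le K^{O(1)}T$, as required. The total failure probability is at most $2n^2K^{-5}\le K^{-2}$. $\square$

**Theorem 3.** Let $1\le s\le k\le n$, and append to $D$ independent vectors $w^1,\dots,w^s$, each uniform on $[-1,1]^n$. With probability at least $1-\delta$,
$$\log\kappa([D\ w^1\cdots w^s])=O\bigl((k/s)^2\,\log n\,\log(nQ/\delta)\bigr).$$

**Proof.** For $s=1$ this follows from Theorem 2. Otherwise put $t=\lfloor s/2\rfloor$, and use only the first $2t$ new directions, which we collect in a matrix $W$.

Let $M(W)$ be the matrix of the form in (2) for the whole pattern $G$. For an unknown $e$, let $\rho_e(W)$ be the largest value of $|h_e|$ subject to (2). Thus $\rho_e(W)^2=(M(W)^{-1})_{ee}$.

Put $r=\lfloor\log_2n\rfloor+1$ and $\Theta=\exp(Ck^2\ell/t^2)$, where $C$ is a sufficiently large constant. For $0\le i\le r$, let $U_i(W)$ be the set of endpoints of the edges with $\rho_e(W)>\Theta^i$. These sets decrease with $i$. They depend on $W$, so Proposition 7 cannot be applied to them directly.

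Divide $[-1,1]$ into $\lceil K^{11}\rceil$ equal cells. Obtain $W'$ from $W$ by resampling each entry uniformly within its own cell. Change the entries one at a time; every intermediate matrix is uniformly distributed.

With all other entries fixed, the condition $\rho_e>\Theta^i$ is a polynomial inequality of degree at most $2n^2$ in the remaining entry. Its truth value is therefore constant on all but $4n^2$ cells. There are at most $n^2$ entries, $n^2$ unknowns and $2n$ values of $i$. So, except with probability $8n^7K^{-11}\le\delta/2$, none of these conditions changes, and $U_i(W')=U_i(W)$ for every $i$.

Conditionally on $W$, the sets $U_i=U_i(W)$ are fixed, and $W'$ has the distribution required in Proposition 7. The conclusion of that proposition holds for all non-empty $U_i$ with $i<r$, except with probability $rK^{-2}\le\delta/2$.

Assume that both events occur, and let $H\in\mathcal H(G)$ satisfy (2) for $W'$. Its entries between $U_i$ and the other vertices are at most $\Theta^i$ in modulus. Hence its principal submatrix on $U_i$, divided by $K^{O(1)}\Theta^i$, satisfies (2) on $G[U_i]$.

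Proposition 7 now gives a set of at least half of the vertices of $U_i$, independent of $H$, whose rows of $H$ are bounded by $\Theta^{i+1}$. None of these vertices lies in $U_{i+1}$. Thus $|U_{i+1}|\le|U_i|/2$ for every $i<r$, and $U_r$ is empty.

Consequently $\rho_e(W')\le\Theta^r$ for every unknown $e$, and $\kappa([D\ W'])\le2nQ\,\Theta^r$. Since $W'$ has the same distribution as $W$, the theorem follows. $\square$

**Corollary 3.** For every pattern and every $1\le s\le k(G)$, there is an Elimination Method with $k(G)+s$ directions and
$$\log\kappa=O\bigl((k(G)/s)^2\log^2n\bigr).$$
It can be found, with high probability, in randomized polynomial time. In particular, for $0<\varepsilon\le1$, taking $s=\lceil\varepsilon k(G)\rceil$ loses $O(\varepsilon^{-2}\log^2n)$ digits.

**Proof.** Combine Proposition 1 and Theorem 3, with $Q=\Delta\le n$ and $\delta=1/n$. Round the new directions as in Corollary 2. $\square$
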